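# THE STORAGE COST OF EXPONENTIAL-CAPACITY ASSOCIATIVE MEMORY UNDER POSITIVE MEMORYLESS NOISE IS AN INFORMATION BOTTLENECK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The storage cost of an associative memory is the number of modifiable bits it uses per stored word. We study this cost over all architectures and all write rules. Exponentially many independent addresses of length $n$ carry uniformly random $m$-bit data, and cues arrive through a finite memoryless channel with positive transition probabilities. For every address distribution, it is shown that a memory which recalls even one bit with constant advantage over chance yields, at almost no extra cost, a quantizer that identifies a corresponding fraction of the addresses. Conversely, every such quantizer yields a memory. When the address symbols are IID the two bounds meet. Storing $2^{Rn}$ words with success probability $p\in(1/2,1)$ then costs $(p-2^{-m})(m+n\beta(R))+o(n+m)$ bits per word, where $\beta$ is an information bottleneck function and $R$ is any positive rate below the mutual information of an address symbol and its cue. The main tool is a structure theorem. Every distribution sent through such a channel is a mixture of nearly decodable clusters, each with an output law that can be approximated in total variation using $2^{o(n)}$ bits.

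## ASSOCIATIVE MEMORY AND ITS STORAGE COST

Let $\mathcal A$ and $\mathcal B$ be finite alphabets, and let $\mu$ be any distribution on $\mathcal A^n$. The memory is given $M$ independent pairs $(X^{(j)},Y^{(j)})$. Each address has law $\mu$, and each datum is uniform on $\{\pm1\}^m$ and independent of its address. An arbitrary write rule maps the whole sequence to a state $W$ of $S$ bits.

A stored pair $(X,Y)$ is then selected uniformly at random. Its address passes through a memoryless channel $T$ to give the *cue* $X'\in\mathcal B^n$. We assume throughout that $T(b|a)>0$ for all $a,b$. An arbitrary read rule guesses $Y$ from $(W,X')$, and $p$ denotes its overall probability of success. The *storage cost* is $S/M$. Computation is not charged, and neither is hardware fixed before the pairs are drawn.

Chou [1] considered uniform binary addresses with a fraction $\delta$ of errors. He showed that sphere packing limits the growth rate of $M$ to $1-h_2(\delta)$, where $h_2$ is the binary entropy function, and that Kanerva's memory [2] attains this rate. His upper bound does not involve the size of the memory, and for $\delta>0$ his construction has exponentially more locations than words. With exact cues, by contrast, Kanerva and Keeler [3] argued that capacity is proportional to size. Indeed about $m$ bits per word then suffice, because the addresses need not be stored [4]. We ask how much of the address must be stored once the cue is noisy.

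Logarithms are binary unless written $\ln$. For a finite random variable $U$ such that $U-X-X'$ is a Markov chain, put $\imath(u;x')=\log[P(x'|u)/P(x')]$, and define $\imath(u;x)$ likewise. Let

$$B(r,q)=\inf\big\{I(U;X|X') : P\{\imath(U;X')\ge r\}\ge q\big\}.\tag{1}$$

This is an information bottleneck [5]. The variable $U$ is a quantized address which, with probability at least $q$, the cue can pick out from about $2^r$ rivals. Theorems 1 and 3 bound the storage cost on both sides in terms of $B$, for every $\mu$. Theorem 4 evaluates the cost for IID symbols.

The closest earlier work concerns identification systems. Tuncel [6] and Westover and O'Sullivan [7] found the tradeoff between storage and capacity when each address is compressed separately and its index must be returned. Tuncel and Gündüz [8] added reconstruction of the address. Vu, Oechtering and Skoglund [9] treated membership tests, again with separate compression, and a recent preprint [10] allows joint compression of the records in an identification problem. Memorization bounds for classification appear in [11,12].

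The difficulty here is that the words may be superposed in any manner, while as little as one bit is requested. A direct data processing argument then gives only a constant number of bits per word. We must extract an identifier from a memory that was never asked to provide one.

## A UNIVERSAL LOWER BOUND ON STORAGE

*Theorem 1:* Fix $T$ and $\gamma>0$, and let $n$ be sufficiently large in terms of these alone. For every $\mu$, every $m\ge1$ and every $M\ge2^{\gamma n}$, every memory satisfies

$$S/M\ \ge\ pm+B(\log M-\gamma n,\ p-2^{-m}-\gamma)-\gamma n.\tag{2}$$

The proof rests on a property of the channel, which is proved in the next section.

*Theorem 2:* Fix $T$ and $\epsilon>0$. For all sufficiently large $n$ there is a family $\mathcal Q$ of distributions on $\mathcal B^n$, with $\log|\mathcal Q|\le2^{\epsilon n}$, such that the following holds. For every random $X\in\mathcal A^n$ there is a finite random variable $V$, with $V-X-X'$, for which

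$$I(V;X|X')\le\epsilon n$$

and every conditional law $P_{X'|V=v}$ is within $\ell_1$ distance $\epsilon$ of a member of $\mathcal Q$.

*Interpretation:* A channel of capacity $C$ has about $2^{2^{nC}}$ distinguishable output laws [13]. Theorem 2 says that essentially all of this variety comes from mixing clusters that the receiver can nearly decode.

*Proof of Theorem 1:* We may assume $\gamma<1$. If $G$ is any function of the stored sequence, independence of the pairs gives

$$I(G;X,Y)\le\frac1M\sum_jI(G;X^{(j)},Y^{(j)})\le H(G)/M.\tag{3}$$

Take $G=W$. Fano's inequality gives $I(W;Y|X)\ge pm-1$, so

$$S/M\ge I(W;X)+pm-1.\tag{4}$$

Put $\epsilon=\gamma/8$ and $k=\min\{m,\lceil\log(2/\gamma)\rceil\}$. Let $\bar Y$ be the first $k$ bits of $Y$, and let $f_w(x')$ be the first $k$ bits read in state $w$ from the cue $x'$. Apply Theorem 2 to the law of $X$ given each value of $(W,\bar Y)$, and set $U=(W,\bar Y,V)$. Then $U-X-X'$, and

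$$I(U;X|X')\le I(W;X)+k+\epsilon n.\tag{5}$$

Let $K=M2^{-\gamma n}\ge1$. Since $2^{-k}\le2^{-m}+\gamma/2$, the theorem follows from (4) and (5) once we show

$$P\{f_W(X')=\bar Y,\ \imath(U;X')<\log K\}\le2^{-k}+3\epsilon+o(1).\tag{6}$$

Let $\tau$ be the law of $X'$, and let $Q_U\in\mathcal Q$ approximate $P_{X'|U}$. Define

$$\lambda_w(x',y)=E\big[\min\{Q_U(x'),K\tau(x')\}\,1\{\bar Y=y\}\ \big|\ W=w\big].$$

The left side of (6) is at most $E\sum_{x'}\lambda_W(x',f_W(x'))+\epsilon$.

For each $w$, replace the expectation defining $\lambda_w$ by an average $\hat\lambda_w$ over $L=\lceil2^kK/\epsilon^2\rceil$ independent samples. The variance at $(x',y)$ is at most $K\tau(x')\lambda_w(x',y)/L$. By Cauchy–Schwarz,

$$E\|\hat\lambda_w-\lambda_w\|_1\le\sqrt{2^kK/L}\le\epsilon.$$

Fix samples that attain this bound, and let $g_w(x')$ be the first $y$ maximizing $\hat\lambda_w(x',y)$. Then

$$E\sum_{x'}\lambda_W(x',f_W(x'))\le E\sum_{x'}\lambda_W(x',g_W(x'))+\epsilon\le P\{g_W(X')=\bar Y\}+2\epsilon.$$

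The function $g_W$ is determined by $L$ members of $\mathcal Q\times\{\pm1\}^k$. Its entropy is therefore at most $L(2^{\epsilon n}+k)=o(M)$. By (3) and Pinsker's inequality, the joint law of $g_W$ and $(X,Y)$ is within $o(1)$ of the product of its marginals. Hence $P\{g_W(X')=\bar Y\}\le2^{-k}+o(1)$, which proves (6). ∎

## THE CLUSTERS OF A NOISY DISTRIBUTION

We now prove Theorem 2. In this section information is measured in nats. Data play no part, and the letters $y$, $Y$ and $w$ are reused.

Austin [14] decomposed measures on product spaces into concentrated pieces. Eldan [15] and Austin [16] obtained nearly product pieces under assumptions of low complexity. We make no such assumption, and we need to count the possible pieces. Lemma 1 uses a perturbation from [17], and Lemma 2(b) is an entropic relative of the eigenvalue count in [18]. Lemma 3 combines a Moreau-smoothed Langevin diffusion, as in [19], with Hermite approximation, which is applied to Gaussian mixtures in [20].

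For small $s>0$, write $T=NT_0$. Here $N$ replaces each symbol, with probability $s$, by a uniform one, and $T_0=(T-s/|\mathcal B|)/(1-s)$ is still positive. Let $\bar d(\pi,\pi')$ be the least expected fraction of differing coordinates in a coupling of $\pi$ and $\pi'$. We use three standard facts [21].

**(F1)** If $P$ is a product law, then $\bar d(\pi,P)\le\sqrt{D(\pi\|P)/n}$. This follows from Marton's inequality.

**(F2)** If $\rho$ is an output law of $T_0$ or $T$, then
$$|D(\pi\|\rho)-D(\pi'\|\rho)|\le n\,\omega(\bar d(\pi,\pi')).$$
Here $\omega$ is nondecreasing, tends to $0$ at $0$, and depends only on $T$ and $s$. Indeed, changing one symbol changes $\ln\rho$ by a bounded amount, and Fano's inequality compares the entropies.

**(F3)** If $P$ is a product law, then $D(N\pi\|NP)\le(1-s)D(\pi\|P)$. To see this, reveal which coordinates were replaced, and apply the chain rule and convexity.

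Call a law $\nu$ on $\mathcal A^n$ *$\kappa$-contracting*, where $0<\kappa<1$, if

$$D(T_0\pi\|T_0\nu)\le(1-\kappa)D(\pi\|\nu)\quad\text{for all }\pi.$$

*Lemma 1:* Let $Y$ be the output of $T_0$ on a random input $X$. There is a finite $V$, with $V-X-Y$, such that $I(V;X|Y)\le\kappa n\ln|\mathcal A|$ and every $P_{X|V=v}$ is $\kappa$-contracting.

*Proof:* Choose $V$ to maximize $I(V;Y)-(1-\kappa)I(V;X)$. A finite maximizer exists by compactness and Carathéodory's theorem. The maximum is nonnegative, so $I(V;X|Y)\le\kappa I(V;X)$.

Let $\nu=P_{X|V=v}$ and $\pi\ll\nu$. For small $t$, split $\nu$ into $t\pi$ and the remainder. The objective changes by $P\{V=v\}$ times

$$t\,[D(T_0\pi\|T_0\nu)-(1-\kappa)D(\pi\|\nu)]+O(t^2).$$

Hence the bracket cannot be positive. ∎

*Lemma 2:* Let $\nu$ be $\kappa$-contracting and let $\rho=T_0\nu$.

(a) Every law $\pi$ on $\mathcal B^n$ satisfies $\bar d(\pi,\rho)\le(2/\kappa)\sqrt{D(\pi\|\rho)/n}$.

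(b) For each $\eta>0$ there is an integer $\ell$, independent of $n$ and $\nu$, with the following property. The singular values $\varsigma_i$ of the map $g\mapsto N(g\rho)/N\rho$, from $L^2(\rho)$ to $L^2(N\rho)$, satisfy $\sum_i\varsigma_i^{2\ell}\le e^{\eta n}$.

*Proof:* Draw $y\sim\pi$, and then draw $x$ from the posterior $\nu(x)T_0(y|x)/\rho(y)$. Let $\pi^*$ be the law of $x$, and put $n\chi=E\,D(P_{y|x}\|T_0(\cdot|x))$. The chain rule and (F1) give

$$D(\pi\|\rho)=D(\pi^*\|\nu)+n\chi,\qquad\bar d(\pi,T_0\pi^*)\le\sqrt\chi.\tag{7}$$

Thus the step $\pi\mapsto T_0\pi^*$ moves a distance at most $\sqrt{D(\pi\|\rho)/n}$, and it multiplies the divergence from $\rho$ by at most $1-\kappa$. Iterating and summing the geometric series proves (a).

For (b), suppose $d=D(\pi\|\rho)/n\ge\eta$. By (7) and (F2), $d\le(1-\kappa)d+\omega(\sqrt\chi)$. So $\chi\ge\chi_0$ for a positive constant $\chi_0$. Applying (F3) conditionally on $x$ gives

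$$D(N\pi\|N\rho)\le D(\pi^*\|\nu)+(1-s)n\chi\le n(d-s\chi_0).\tag{8}$$

Consider the Markov chain $y_0,y_0',y_1,y_1',\ldots$, in which $y_j'$ is the output of $N$ on $y_j$, and $y_{j+1}$ is drawn from the $\rho$-posterior given $y_j'$. If $K$ is the kernel from $y_j$ to $y_{j+1}$, then $\sum_i\varsigma_i^{2\ell}=\sum_yK^\ell(y,y)$.

Start the chain at $y$ and condition on $y_\ell=y$. The result is again a Markov chain. Let $nd_j$ be the divergence of its $y_j$ from $\rho$. Let $nc_j$ be the expected divergence of its transition $y_j\to(y_j',y_{j+1})$ from the original transition. Then

$$n\sum_{j<\ell}c_j=-\ln K^\ell(y,y),\qquad d_0=d_\ell=-\tfrac1n\ln\rho(y)\le C_0,$$

where $C_0=-\ln\min T_0(b|a)$.

The chain rule gives $d_{j+1}\le d_j+c_j$. It also bounds $nd_{j+1}$ by $nc_j$ plus the divergence of $y_j'$ from $N\rho$. By (F1), the law of $y_j'$ is within $\sqrt{c_j}$ of the image under $N$ of the law of $y_j$. Hence (F2) and (8) give

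$$d_{j+1}\le d_j-s\chi_0+\omega(\sqrt{c_j})+c_j\qquad\text{if }d_j\ge\eta.$$

Choose $\zeta>0$ with $\omega(\sqrt\zeta)+2\zeta\le s\chi_0$. Treating the cases $c_j\ge\zeta$ and $c_j<\zeta$ separately, we find $d_{j+1}\le d_j+2c_j-\zeta$ whenever $d_j\ge\eta$.

Take $\ell\ge2C_0/\zeta$. If every $d_j\ge\eta$, summing gives $\sum c_j\ge C_0\ge d_\ell$. If some $d_j<\eta$, summing $d_{i+1}\le d_i+c_i$ from $j$ onward gives $\sum c_i\ge d_\ell-\eta$. In both cases $K^\ell(y,y)\le e^{\eta n}\rho(y)$. Now sum over $y$. ∎

The next lemma is the central step. It finds one nearly decodable cluster, of polynomial description length, inside an arbitrary distribution.

*Lemma 3:* For each $\epsilon>0$ there is a family $\mathcal P$ of laws on $\mathcal B^n$, with $\ln|\mathcal P|$ bounded by a polynomial in $n$, such that every law $\nu$ on $\mathcal A^n$ admits a law $\pi\ll\nu$ with

$$D(\pi\|\nu)-D(T_0\pi\|T_0\nu)\le\epsilon n,\qquad\min_{P\in\mathcal P}\bar d(T_0\pi,P)\le\epsilon.$$

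Write $\mathcal I(f\|g)=\int f\,|\nabla\ln(f/g)|^2$ for relative Fisher information. The proof uses three more known facts.

**(F4)** A finite mixture of Gaussians with common covariance $\alpha I$ satisfies a logarithmic Sobolev inequality [22]. Let $P$ be a product of such mixtures, taken from a fixed finite list. By tensorization and the Otto–Villani theorem [23], any density $f$ can be coupled to $P$ with mean squared distance at most $A\,\mathcal I(f\|P)$, where $A$ depends only on the list.

**(F5)** If $B_t$ is a Brownian motion and $u_t$ is adapted, then the divergence of $B_1+\int_0^1u_t\,dt$ from the standard Gaussian is at most $\frac12E\int_0^1|u_t|^2dt$ [24].

**(F6)** Let $g$ be a smooth positive density with $\nabla\ln g$ Lipschitz. The diffusion $dZ=\nabla\ln g(Z)\,dt+\sqrt2\,dB$ preserves $g$, and its densities $f_t$ satisfy $\int_1^\infty\mathcal I(f_t\|g)\,dt\le D(f_1\|g)$ [23].

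*Proof of Lemma 3:* We use parameters $\alpha,\theta\in(0,1)$. The letter $A$ denotes constants that depend only on $T_0$ and $\alpha$.

*Step 1: an analog cue.* Put $k=|\mathcal A|+|\mathcal B|$. Identify $a\in\mathcal A$ with the unit vector $(e_a,0)\in\mathbb R^k$, and set

$$\lambda(b)=\big((\ln T_0(b|a))_{a\in\mathcal A},\ e_b\big).$$

Apply these maps symbol by symbol, so that words become vectors in $\mathbb R^{kn}$. Then $|x|^2=n$ and $T_0(y|x)=e^{\langle x,\lambda(y)\rangle}$.

Given $x$, let $Y\sim T_0(\cdot|x)$ and let $\xi$ be an independent standard Gaussian vector. Expanding the square shows that $\lambda(Y)+\alpha x+\sqrt\alpha\,\xi$ has density

$$P_x(z)=Q(z)e^{\langle x,z\rangle},\qquad Q(z)=\prod_{i=1}^nq(z_i),$$

where $q$ is $e^{-\alpha/2}$ times the sum over $b$ of the Gaussian densities with mean $\lambda(b)$ and covariance $\alpha I$. The mean squared distance of this vector from $\lambda(Y)$ is at most $(k+1)\alpha n$.

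Define

$$\varphi(z)=\ln\sum_x\nu(x)e^{\langle x,z\rangle},\qquad\nu_z(x)=\nu(x)e^{\langle x,z\rangle-\varphi(z)}.$$

The law $\nu_z$ has mean $\nabla\varphi(z)$ and covariance $\nabla^2\varphi(z)$. In particular $\varphi$ is convex and $\sqrt n$-Lipschitz. The analog cue has density $\sigma=Qe^\varphi$.

*Step 2: smoothing.* Let $\psi(z)=\min_w\{\varphi(w)+|z-w|^2/2\theta\}$. The minimizer $w=w(z)$ is a smooth function of $z$. With $v=\nabla\varphi(w)$ and $C=\nabla^2\varphi(w)$, we have

$$z=w+\theta v,\qquad\nabla\psi=v,\qquad\nabla_zv=C(I+\theta C)^{-1}.$$

Thus $v$ is $(1/\theta)$-Lipschitz in $z$, whatever $\nu$ may be. Let $\sigma^*$ be the density proportional to $Qe^\psi$. Since $\psi=\varphi(w)+\theta|v|^2/2$ and $|x|^2$ is constant,

$$\sigma^*(z)\,\nu_{w(z)}(x)\ \propto\ \nu(x)P_x(z)\,e^{\theta|x-v(z)|^2/2}.\tag{9}$$

The last factor lies in $[1,e^{2\theta n}]$, so $\sigma^*\le e^{2\theta n}\sigma$.

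We claim that the exponent in (9) also has a small gradient on average. That gradient is $-\theta(\nabla_zv)(x-v)$. Its mean square under $x\sim\nu_w$ is

$$\operatorname{tr}\,\theta^2C^3(I+\theta C)^{-2}\le\operatorname{tr}(C-\nabla_zv)=n-|v|^2-\operatorname{div}v=:r(z).\tag{10}$$

Now $|v|^2+\operatorname{div}v=e^{-\psi}\Delta e^\psi$. Integrating by parts twice, as the Gaussian tails of $Q$ permit, gives

$$E_{\sigma^*}r=E_{\sigma^*}H,\qquad H(z)=\sum_i\Big(1-\frac{\Delta q(z_i)}{q(z_i)}\Big).$$

Under each $P_x$ the summands are independent, have bounded variance, and are at most $1+k/\alpha$. Their means are zero, because $\int e^{\langle a,z\rangle}\Delta q(z)\,dz=|a|^2=1$. Hence $E_\sigma e^{tH}\le e^{At^2n}$ for $0\le t\le1$. Jensen's inequality then gives $tE_{\sigma^*}H\le2\theta n+At^2n$. Taking $t=\sqrt\theta$ proves the claim:

$$E_{\sigma^*}r\le A\sqrt\theta\,n.\tag{11}$$

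*Step 3: diffusion for a bounded time.* Let $Z_t$ be the stationary diffusion of (F6) for $g=\sigma^*$. Its drift $b=\nabla\ln Q+v$ is $(A+1/\theta)$-Lipschitz and satisfies $|b(z)+z/\alpha|\le A\sqrt n$. The identity $E\langle Z_0,b(Z_0)\rangle=-kn$ therefore gives $E|Z_0|^2+E|b(Z_0)|^2\le An$.

Let $f_t^u$ be the density of $Z_t$ given $Z_0=u$. We have

$$Z_1=\sqrt2B_1+\int_0^1(Z_0+b(Z_t))\,dt.$$

By (F5), the average divergence of $f_1^{Z_0}$ from a fixed Gaussian is at most $An$. Replacing that Gaussian by the marginal $\sigma^*$ can only lower the average. So (F6) provides a time $t\in[1,1+1/\theta]$ with

$$E\,\mathcal I(f_t^{Z_0}\|\sigma^*)\le A\theta n.\tag{12}$$

Let $\hat Z$ be the Euler approximation to $Z_t$ with $L_0\ge1+1/\theta$ equal steps, using the same starting point and Brownian motion. Stationarity gives $E|Z_{t'}-Z_{t''}|^2\le A|t'-t''|n$ for $|t'-t''|\le1$. By Gronwall's inequality, $E|Z_t-\hat Z|^2\le\theta n$ once $L_0$ is large in terms of $T_0,\alpha,\theta$.

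Combining this with (11) and (12), we can fix a starting point $u$ such that $f=f_t^u$ satisfies

$$\mathcal I(f\|\sigma^*)+E_fr+E\big[\,|Z_t-\hat Z|^2\ \big|\ Z_0=u\big]\le A\sqrt\theta\,n.\tag{13}$$

All three terms are nonnegative. With $u$ fixed, $\hat Z=F(G)$ for a standard Gaussian $G\in\mathbb R^{L_0kn}$. The Lipschitz constant of $F$ is at most some $L$ depending only on $T_0,\alpha,\theta$.

*Step 4: the cluster.* Give $(X,Z)$ the joint law $f(z)\nu_{w(z)}(x)$, and let $\pi$ be the law of $X$. By (9),

$$\ln\frac{P_{Z|X=x}(z)}{P_x(z)}=\ln\frac{f(z)}{\sigma^*(z)}+\frac\theta2|x-v(z)|^2+\text{const}(x).$$

By (10) and (13), the average of $\mathcal I(P_{Z|X=x}\|P_x)$ is at most $A\sqrt\theta\,n$. By (F4) and Step 1, we can couple $Z$ with $Y\sim T_0\pi$ so that

$$E|Z-\lambda(Y)|^2\le\epsilon_1^2n,\qquad\epsilon_1^2=2(k+1)\alpha+A\sqrt\theta.\tag{14}$$

Define $\varphi_\pi$ and $\pi_w$ from $\pi$ in the way that $\varphi$ and $\nu_w$ were defined from $\nu$. Then

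$$0\le E\,D(\nu_{w(Z)}\|\pi_{w(Z)})=-D(\pi\|\nu)+E(\varphi_\pi-\varphi)(w(Z)),$$

while $D(T_0\pi\|T_0\nu)=E(\varphi_\pi-\varphi)(\lambda(Y))$. The function $\varphi_\pi-\varphi$ is $2\sqrt n$-Lipschitz, and $|w(Z)-Z|\le\theta\sqrt n$. Therefore

$$D(\pi\|\nu)-D(T_0\pi\|T_0\nu)\le2(\theta+\epsilon_1)n.\tag{15}$$

*Step 5: counting.* Glue the couplings in (13) and (14). Then $F(G)$ is close to $\lambda(Y)$ in mean square, and in particular $E|F(G)|^2\le An$. If $F_j$ is the part of $F$ of Hermite degree $j$, then

$$\sum_jj\,E|F_j|^2=E\|\nabla F\|_{\rm HS}^2\le L^2kn.$$

Truncating at degree $\lceil L^2k/\theta\rceil$ thus costs at most $\theta n$ in mean square.

The truncated map lies in a ball of radius $\sqrt{An}$ in a fixed space of dimension polynomial in $n$. This ball has a $\sqrt{\theta n}$-net whose size has polynomial logarithm. For each $\tilde F$ in the net, round each block of $\tilde F(G)$ to the nearest $\lambda(b)$, and put the resulting law on $\mathcal B^n$ into $\mathcal P$.

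The points $\lambda(b)$ are at least $1$ apart, so a wrongly rounded block contributes at least $1/4$ to $|\tilde F(G)-\lambda(Y)|^2$. Hence $T_0\pi$ is within $O(k\alpha+A\sqrt\theta)$ of $\mathcal P$ in $\bar d$. Choosing first $\alpha$ and then $\theta$ small makes this distance at most $\epsilon$, and makes the right side of (15) at most $\epsilon n$. ∎

*Proof of Theorem 2:* Realize the channel as $X\to Y\to X'$ through $T_0$ and $N$, and take $V$ from Lemma 1. Then

$$I(V;X|X')\le I(V;X|Y)+H(Y|X').$$

By Lemma 1 and Fano's inequality, this is at most $\epsilon n$ bits when $\kappa$ and $s$ are small. It remains to approximate $T\nu$ for all $\kappa$-contracting $\nu$.

Take $\eta=\epsilon/6$, take $\ell$ from Lemma 2(b), and put $a=\eta/\ell$. Apply Lemma 3 with a parameter $\epsilon'$. If $\nu$ is $\kappa$-contracting, the resulting $\pi$ has $D(\pi\|\nu)\le\epsilon'n/\kappa$. By data processing and Lemma 2(a), $T_0\nu$ is within $\epsilon'+2\sqrt{\epsilon'/\kappa^3}$ of $\mathcal P$.

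Group the laws $T_0\nu$ by their nearest member of $\mathcal P$, and choose a representative $\hat\rho$ from each nonempty group. If $\epsilon'$ is small, (F2) shows that every $\rho$ in the group has $D(\rho\|\hat\rho)\le a\epsilon n/4$.

Let $g$ equal $\rho/\hat\rho$ where this ratio is at most $e^{an}$, and $0$ elsewhere. Since $E_\rho[\ln(\rho/\hat\rho)]^+\le D(\rho\|\hat\rho)+1$, Markov's inequality gives

$$\|\rho-g\hat\rho\|_1\le\epsilon/4+1/(an).$$

Also $\|g\|_{L^2(\hat\rho)}\le e^{an/2}$.

By Lemma 2(b) for $\hat\rho$, at most $e^{3\eta n}$ singular values exceed $e^{-an}$. So in $L^2(N\hat\rho)$, the function $N(g\hat\rho)/N\hat\rho$ is within $e^{-an/2}$ of a ball of radius $e^{an/2}$ in a subspace of dimension at most $e^{3\eta n}$. This subspace depends only on $\hat\rho$. Cover the ball by an $e^{-an/2}$-net with at most $(3e^{an})^{e^{3\eta n}}$ points.

For large $n$, each $T\nu=N\rho$ is now within $\epsilon/2$ in $\ell_1$ of one of at most

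$$|\mathcal P|\,(3e^{an})^{e^{3\eta n}}\le2^{2^{\epsilon n}}$$

signed measures. To obtain $\mathcal Q$, replace each signed measure that is used by a probability law within $\epsilon/2$ of it. ∎

## THE HASHED ASSOCIATIVE MEMORY

The memory that approaches (2) resembles Kanerva's, in that a cue activates many randomly placed locations. However, each word is written to at most one location, and only a short hash of that location is kept. The ingredients are known: quantization with binning [6,8], writing once and reading widely [25], and hashing of nearby keys [26].

We return to bits. Fix $U$ with $P\{\imath(U;X')\ge\log M+\gamma n\}\ge q$. Put

$$t=\lceil n^{2/3}\rceil,\qquad\jmath(u,x)=E[\imath(u;X')\mid X=x].$$

Since $T$ is positive, changing one cue symbol changes $\imath(u;\cdot)$ by a bounded amount. The bounded differences inequality [21] gives, uniformly in $\mu$ and $U$,

$$P\{|\imath(U;X')-\jmath(U,X)|>t\}=o(1).\tag{16}$$

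The *class* of a pair $(u,x)$ is $(i,j)=(\lceil\imath(u;x)\rceil,\lfloor\jmath(u,x)\rfloor)$. Call a class *admissible* if

$$\log M+2t\le j\le i+2t,\qquad i\le n\log|\mathcal A|+t.$$

There are $O(n^2)$ admissible classes. Each receives $2^{i+t}$ locations. Every location is assigned, independently, a label drawn from $P_U$, a uniform bucket in $\{1,\ldots,M\}$, and a uniform fingerprint of $i-j+3t$ bits. One datum $y_0$ is designated the default.

*Writing.* A pair $(X,Y)$ with $Y=y_0$ is ignored. Otherwise, draw $U$ given $X$ and keep only its class $(i,j)$. If the class is admissible, proceed with probability $\min\{1,q/P\{\text{admissible}\}\}$. Scan the locations of that class. Accept a location labeled $u$ with probability $2^{\imath(u;X)-i}$ if $(u,X)$ has class $(i,j)$, and never otherwise. For the first accepted location, record its class, bucket and fingerprint, together with $Y$.

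*Reading.* A location of class $(i,j)$ and label $u$ is *active* if $\imath(u;X')\ge j-t$. Return the datum of any record whose class, bucket and fingerprint match those of an active location. If there is no such record, return $y_0$.

## THE STORAGE COST OF THE HASHED ASSOCIATIVE MEMORY

*Theorem 3:* Fix $T$ and $\gamma>0$, and let $n$ be sufficiently large in terms of these alone. Let $\mu$, $m\ge1$, $M\ge2^{\gamma n}$ and $q\in(0,1]$ be such that $B(\log M+\gamma n,q)$ is finite. Then some hashed memory satisfies

$$p\ge2^{-m}+(1-2^{-m})q-\gamma,$$

$$S/M\le(1-2^{-m})\big[qm+B(\log M+\gamma n,q)\big]+\gamma(n+m).\tag{17}$$

*Proof:* Take $U$ within one bit of the infimum (1). The variable $\Lambda=\imath(U;X)-\imath(U;X')$ has mean $I(U;X|X')$ and satisfies $E2^{-\Lambda}\le1$. Hence

$$P\{\Lambda<-t\}\le2^{-t},\qquad E\Lambda^+\le I(U;X|X')+2.$$

Also $\imath(U;X)\le-\log\mu(X)$, which exceeds $n\log|\mathcal A|+t-1$ with probability at most $2^{1-t}$. Together with (16), these facts show that the class is admissible with probability at least $q-o(1)$.

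Given $X=x$, each location of class $c$ is accepted with probability $2^{-i}P(c|x)$. A scan therefore fails with probability at most

$$\sum_cP(c|x)e^{-2^tP(c|x)}=O(n^22^{-t}).$$

An accepted label has the law of $U$ given $X$ and the class. By (16), the probability that the selected word is written to a location which its own cue does not activate is $o(1)$.

The cue is independent of the locations and of all other words. It activates a given location of class $(i,j)$ with probability at most $2^{t-j}\le2^{-t}/M$. So it activates the location of some other word with probability at most $2^{-t}$.

The expected number of active locations in class $(i,j)$ is at most $2^{i-j+2t}$. Two distinct locations of this class share their bucket and fingerprint with probability $2^{j-i-3t}/M$. Summing over words and classes, a false match of this kind has probability $O(n^22^{-t})$. Outside all these events, written words and default words are read correctly.

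Sort the records by bucket and code the bucket sizes in unary, which takes at most $2M$ bits. A record then needs $m+i-j+O(t)$ further bits. By Jensen's inequality, $E(i-j)^+\le E\Lambda^++2$. The total length is thus bounded by a sum of $M$ independent terms, each of size $O(n+m)$ and of mean at most

$$(1-2^{-m})[qm+I(U;X|X')]+O(t).$$

By Chebyshev's inequality, the allowance (17) is exceeded with probability $o(1)$. In that case store the empty list. Finally, fix all the random choices at values for which the success probability is at least its average. ∎

*Interpretation:* Suppose $m\to\infty$, however slowly. Then (2) and (17) agree for every address distribution, up to $O(\gamma(n+m))$ bits and shifts of $O(\gamma)$ in the rate and the success probability. In this sense, superposing the words cannot improve on a table of separately quantized addresses.

For IID symbols the shifts can be removed, and $m$ may be as small as $1$. Let $X_1$ be one address symbol and $X_1'$ its cue, and define

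$$\beta(R)=\min\{I(U;X_1|X_1') : U-X_1-X_1',\ I(U;X_1')\ge R\}.$$

Time sharing shows that $\beta$ is convex. It is therefore continuous for $0<R<I(X_1;X_1')$.

*Theorem 4:* Let the address symbols be IID with a fixed law. Fix $0<R<I(X_1;X_1')$ and $1/2<p<1$. Let $M=\lceil2^{Rn}\rceil$, and let $m\ge1$ depend arbitrarily on $n$. The least storage cost of any memory with success probability at least $p$ is

$$S/M=(p-2^{-m})\big(m+n\beta(R)\big)+o(n+m).\tag{18}$$

For uniform binary addresses whose bits are flipped independently with probability $\delta\in(0,1/2)$,

$$\beta(R)=1-R-h_2(a),\qquad\text{where }h_2(a*\delta)=1-R,\quad0<a<\tfrac12,\tag{19}$$

and $a*\delta=a(1-\delta)+(1-a)\delta$.

*Proof:* We show that $B(Rn,q)/n\to q\beta(R)$ for $0<q<1$. Since $B$ is monotone in both arguments, the convergence is locally uniform. Then (18) follows from Theorems 1 and 3 on letting $\gamma\to0$.

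For the upper bound on $B$, use an optimal test channel for $\beta(R+\epsilon)$ on every symbol, with probability $q+\epsilon$. Otherwise let $U$ be a constant. The law of large numbers makes this $U$ feasible for large $n$, and its cost is $(q+\epsilon)n\beta(R+\epsilon)$.

For the lower bound, take any feasible $U$. By (16), the event $\{\jmath(U,X)\ge Rn-t\}$ has probability $q'\ge q-o(1)$. Mark quantities conditioned on this event by a tilde. The conditioning leaves the channel unchanged, and the new law of $(X,X')$ has divergence at most $\log(1/q')$ from the old one. Hence

$$I(U;X|X')\ge q'\,\tilde I(U;X|X')-1,\qquad\tilde I(U;X')\ge Rn-t-\log(1/q').$$

Let $J$ be a uniform coordinate, and put $U^\circ=(U,J,(X_i')_{i\ne J})$. Then $U^\circ-X_J-X_J'$, and the chain rule gives $n\tilde I(U^\circ;X_J')\ge\tilde I(U;X')$. Moreover,

$$n\tilde H(X_J|X_J')\le\tilde E\log\frac1{P(X|X')}\le\tilde H(X|X')+\log(1/q'),$$

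and $n\tilde H(X_J|U^\circ,X_J')\ge\tilde H(X|U,X')$. Subtracting,

$$n\tilde I(U^\circ;X_J|X_J')\le\tilde I(U;X|X')+\log(1/q').$$

The conditioned law of $X_J$ has divergence $O(1/n)$ from that of $X_1$. Feeding $X_1$ into the same test channel changes the joint law by $o(1)$ in total variation. Since $\mathcal A$ and $\mathcal B$ are finite, both informations change by $o(1)$. Continuity of $\beta$ now gives $\tilde I(U;X|X')\ge n\beta(R)-o(n)$, as required.

In the binary case, write $H(X_1|U)=h_2(a')$ with $a'\le1/2$. Mrs. Gerber's lemma [27] states that $H(X_1'|U)\ge h_2(a'*\delta)$, so the constraint forces $a'\le a$. Since $h_2(a'*\delta)-h_2(a')$ decreases in $a'$,

$$I(U;X_1|X_1')=H(X_1'|U)-H(X_1|U)\ge h_2(a*\delta)-h_2(a).$$

A binary symmetric test channel with crossover probability $a$ attains equality. ∎

*Interpretation:* A verbatim unordered list of the addresses takes about $(1-R)n$ bits per entry. By (19), only $nh_2(a)$ of these can be saved for each word that is written. As $R$ approaches Chou's sphere packing rate $1-h_2(\delta)$, the parameter $a$ tends to zero and the saving vanishes. At every positive rate, a one-bit datum costs order $n$ bits, compared with about one bit when cues are exact.

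A memory that corrects *every* pattern of at most $\delta n$ errors, for most stored sequences, also succeeds against independent flips at any rate below $\delta$. The lower bound in (18) therefore holds under Chou's definition as well. The matching construction is claimed only for random errors.

## CONCLUSION

We bounded the number of modifiable bits in any associative memory of exponential capacity, for arbitrary address distributions under positive memoryless noise. For IID address symbols the bound is asymptotically exact at every data length, and a table of hashed, quantized addresses attains it. The reason is that a noisy distribution splits into nearly decodable clusters, each too simple to distinguish exponentially many words inside it. To recall anything about a word, a memory must therefore give it a cluster almost to itself. The exact cost for adversarial errors, for channels with zero transition probabilities, and for subexponential $M$ is not determined here.

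## REFERENCES

1. P.A. Chou, "The capacity of the Kanerva associative memory is exponential," *Neural Information Processing Systems*, 1987, pp. 184–191.
2. P. Kanerva, *Sparse Distributed Memory*, MIT Press, 1988.
3. J.D. Keeler, "Capacity for patterns and sequences in Kanerva's SDM as compared to other associative memory models," *Neural Information Processing Systems*, 1987.
4. M. Dietzfelbinger and R. Pagh, "Succinct data structures for retrieval and approximate membership," *ICALP*, 2008.
5. N. Tishby, F.C. Pereira, and W. Bialek, "The information bottleneck method," *Allerton Conference*, 1999.
6. E. Tuncel, "Capacity/storage tradeoff in high-dimensional identification systems," *IEEE Trans. Inform. Theory*, vol. 55, 2009.
7. M.B. Westover and J.A. O'Sullivan, "Achievable rates for pattern recognition," *IEEE Trans. Inform. Theory*, vol. 54, 2008.
8. E. Tuncel and D. Gündüz, "Identification and lossy reconstruction in noisy databases," *IEEE Trans. Inform. Theory*, vol. 60, 2014.
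9. M.T. Vu, T.J. Oechtering, and M. Skoglund, "Hypothesis testing and identification systems," *IEEE Trans. Inform. Theory*, vol. 67, 2021.
10. "Information required to preserve past learning," arXiv:2612.50215.
11. G. Brown, M. Bun, V. Feldman, A. Smith, and K. Talwar, "When is memorization of irrelevant training data necessary for high-accuracy learning?" *STOC*, 2021.
12. V. Feldman, G. Kornowski, and X. Lyu, "Trade-offs in data memorization via strong data processing inequalities," arXiv:2506.01855.
13. T.S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inform. Theory*, vol. 39, 1993.
14. T. Austin, "Measure concentration and the weak Pinsker property," *Publ. Math. IHÉS*, vol. 128, 2018.
15. R. Eldan, "Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations," *Geom. Funct. Anal.*, vol. 28, 2018.
16. T. Austin, "Multi-variate correlation and mixtures of product measures," arXiv:1809.10272.
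17. V. Anantharam, A. Gohari, S. Kamath, and C. Nair, "On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover," arXiv:1304.6133.
18. S. Arora, B. Barak, and D. Steurer, "Subexponential algorithms for unique games and related problems," *FOCS*, 2010.
19. A. Durmus, É. Moulines, and M. Pereyra, "Efficient Bayesian computation by proximal Markov chain Monte Carlo: when Langevin meets Moreau," *SIAM J. Imaging Sci.*, vol. 11, 2018.
20. K. Gatmiry, J. Kelner, and H. Lee, "Learning mixtures of Gaussians using diffusion models," arXiv:2404.18869.
21. S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
22. J.-B. Bardet, N. Gozlan, F. Malrieu, and P.-A. Zitt, "Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence," *Bernoulli*, vol. 24, 2018.
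23. D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.
24. J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 49, 2013.
25. R. Panigrahy, "Entropy based nearest neighbor search in high dimensions," *SODA*, 2006.
26. A. Kirsch and M. Mitzenmacher, "Distance-sensitive Bloom filters," *ALENEX*, 2006.
27. A.D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inform. Theory*, vol. 19, 1973.
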